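# The Expressive Power of Orthogonal Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraining the recurrent matrix to be orthogonal is a standard remedy for exploding and vanishing gradients. We determine what this constraint costs in expressive power. For tanh and logistic activations, we characterize the nondegenerate networks that orthogonal networks of bounded width approximate arbitrarily well, uniformly in time. For a contractive network with $n$ states, the least such width is exactly $2n$. We then turn to long-term memory. With bounded states and a fixed output margin, orthogonal ReLU networks recognize a regular language if and only if it lies in $\mathsf{AC}^0$. In particular, they cannot compute parity at any width or depth. The threshold is sharp: scaling the orthogonal matrix by any $\lambda<1$ leaves only the definite languages, while any $\lambda>1$ gives all regular languages.

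## 1 Introduction

A recurrent network multiplies its state by the same matrix at every step. If the matrix is a strict contraction, the network forgets, and a model with finite context can replace it [16]. If the matrix expands, gradients may explode. Orthogonal and unitary networks [2, 22] were designed to sit between these regimes.

The design removes most recurrent matrices from the model class, which prompts two questions.

> *Which networks can an orthogonal network replace? What can it compute that a contractive network cannot?*

Emami, Sahraee-Ardakan, Rangan and Fletcher [9] took up the first question. They showed that every contractive ReLU network has an exact orthogonal equivalent with twice as many states, and they found an obstruction to exact equivalence for sigmoid activations. Their results leave open approximation with smooth activations, as well as targets that are not contractive.

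We first settle the approximation problem for tanh and logistic networks. Saturated neurons give a simple construction. The main work is the converse, which must rule out approximants whose weights diverge as the error shrinks.

Second, we identify the finite-state computations that orthogonal networks can sustain on inputs of every length. Such a network can store a bit forever, but it cannot amplify the difference between two states. We show that this rules out counting input symbols modulo an integer, and that a single layer can carry out every regular computation in $\mathsf{AC}^0$.

### 1.1 Contributions

1. We prove that a nondegenerate tanh or logistic network is a uniform limit of orthogonal networks of bounded width if and only if $W^\top MW\preceq M$ for some diagonal $M$ with positive integer entries. For every such network that is contractive, $2n$ states are necessary and sufficient.
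2. We prove that orthogonal networks with monotone 1-Lipschitz activations recognize no regular language outside $\mathsf{AC}^0$. This holds at every depth, with arbitrary continuous maps between layers and an arbitrary continuous readout.
3. We construct a one-layer orthogonal ReLU network for every regular language in $\mathsf{AC}^0$, and we determine the corresponding class at every other spectral norm.

## 2 Orthogonal Recurrent Networks

This section defines the two notions of expressivity that we study. Vector norms are Euclidean and matrix norms are spectral.

### 2.1 Approximating a network

A recurrent network of width $n$ has an initial state $h_0\in\mathbb R^n$ and evolves by
$$h_t=\phi(Wh_{t-1}+Ux_t+b),\qquad y_t=Ch_t+c,$$
where $\|x_t\|\le1$ and $\phi$ acts coordinatewise. It is *contractive* if $\|W\|<1$ and *orthogonal* if $W^\top W=I$.

**Definition 1.** The *orthogonal width* of a network is the least $N$ with the following property. For every $\varepsilon>0$, some orthogonal network of width $N$ with the same activation has outputs within $\varepsilon$ of $y_t$, for all input sequences and all $t\ge1$. It is infinite if no such $N$ exists.

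The other weights and the initial state of the approximant are unrestricted.

Lower bounds require a target without redundant neurons. We call a network *nondegenerate* if the columns of $C$ are nonzero and the rows of $U$ are nonzero and distinct up to sign. Almost every $(U,C)$ qualifies, even for scalar inputs and outputs.

### 2.2 Recognizing a language

For inputs from a finite alphabet $\Sigma$, we allow a more general architecture. A *stack* has finitely many layers, an initial state, and updates
$$h_t^\ell=\phi_\ell\big(W_\ell h^\ell_{t-1}+u_\ell(x_t,h^1_t,\dots,h_t^{\ell-1})\big),$$
where each $u_\ell$ is continuous. We assume the activations are *firmly nonexpansive*:
$$\|\phi(a)-\phi(a')\|^2+\|(a-a')-(\phi(a)-\phi(a'))\|^2\le\|a-a'\|^2. \tag{1}$$

Every nondecreasing 1-Lipschitz coordinatewise activation satisfies (1). So does the complex modReLU of [2] with nonpositive bias, since it is a proximal map. Unitary matrices are covered by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

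**Definition 2.** A stack *recognizes* $L\subseteq\Sigma^*$ if its set of reachable states is bounded and some continuous function $\rho$ of the joint state is at least $1$ after every word in $L$ and at most $-1$ after every other word.

For regular $L$, let $\mu(w)$ be the map induced by the word $w$ on the states of the minimal automaton. These maps form a finite monoid, with $\mu(vw)=\mu(v)\mu(w)$. A finite monoid is *aperiodic* if each element satisfies $m^k=m^{k+1}$ for some $k$. Write
$$\mathcal M_d=\{\mu(w): d\text{ divides }|w|\}.$$

We use the theorem of Barrington, Compton, Straubing and Thérien [3] in this form: *a regular language is in $\mathsf{AC}^0$ if and only if $\mathcal M_d$ is aperiodic for some $d\ge1$.* Here $\mathsf{AC}^0$ consists of the languages with constant-depth, polynomial-size Boolean circuits of unbounded fan-in. Our proofs use only the algebraic condition.

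Recalling the first symbol, matching brackets of bounded depth, and testing for even length all satisfy the condition. Parity does not. A language is *definite* if, for some $k$, membership of words of length at least $k$ depends only on their last $k$ letters.

## 3 Orthogonality Costs Smooth Contractive Networks a Factor of Two

Call a diagonal matrix with positive integer diagonal entries a *multiplicity matrix*. Our construction makes $M_{ii}$ copies of neuron $i$ and adds $n$ saturated neurons, which absorb the norm that $W$ discards. They play the role of the inactive ReLU units in [9]. All proofs are in the appendix.

**Lemma 1.** Let $\phi$ be 1-Lipschitz with a finite limit at $-\infty$, and let $M$ be a multiplicity matrix with $W^\top MW\preceq M$. Suppose either that $\phi$ is tanh or logistic, or that $M=I$ and $\|W\|<1$. Then the orthogonal width is at most $\operatorname{tr}M+n$.

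In particular, $2n$ states also suffice for contractive softplus and ELU networks.

For the converse, we show that good approximants must contain near-copies of every target neuron. Exact identifiability [1, 19] is not enough, because networks of fixed width do not form a closed set [17]. Their limits include derivatives of $\phi$, exponentials and polynomials. The next lemma shows that none of these can stand in for a neuron.

**Lemma 2.** Let $\phi$ be tanh or logistic. Suppose that, as $k\to\infty$,
$$c_{0k}+\sum_{j=1}^N c_{jk}\,\phi(a_{jk}x+b_{jk})\ \longrightarrow\ c_0+\sum_{i=1}^n c_i\,\phi(a_ix+b_i)$$
uniformly on an interval. Assume $c_ia_i\ne0$ for $1\le i\le n$, the pairs $(a_i,b_i)$ are distinct up to sign, and all $a_{jk},b_{jk}$ converge in $[-\infty,\infty]$. Then for each $i$ there is a $j$ with $(a_{jk},b_{jk})\to\pm(a_i,b_i)$.

Applying the lemma at consecutive times and counting copies gives a matrix inequality.

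**Proposition 1.** Suppose a nondegenerate tanh or logistic network has finite orthogonal width $N$. Then there are multiplicity matrices $M_0,M_1,\dots$ of trace at most $N$ such that each $M_t-W^\top M_{t+1}W$ is positive semidefinite of rank at most $N-\operatorname{tr}M_{t+1}$.

Only finitely many such matrices exist, so the sequence repeats a value. Summing between two repetitions leads to our first theorem.

**Theorem 1.** Consider a nondegenerate tanh or logistic network of width $n$.

1. Its orthogonal width is finite if and only if $W^\top MW\preceq M$ for some multiplicity matrix $M$.
2. If it is contractive, its orthogonal width is exactly $2n$.

Forgetting alone does not imply the first condition. Take tanh and $W=\frac34(1,-1)^\top(1,1)$. The sum of the two neurons obeys a $\frac34$-contractive recursion, so this network forgets exponentially fast. However, Cauchy–Schwarz gives $\|M^{1/2}WM^{-1/2}\|\ge\frac32$ for every $M$. For nondegenerate $U$ and $C$, its orthogonal width is infinite.

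## 4 Orthogonal Networks Recognize the Regular Languages in AC⁰

We now ask what is gained by moving from $\|W\|<1$ to $\|W\|=1$.

### 4.1 Orthogonal networks cannot compute parity

Run a layer from two states on the same input. By (1), either their distance shrinks or their difference is multiplied exactly by $W$. A difference that keeps its norm therefore evolves independently of the input. It can rotate with the passage of time, but it cannot change sign in response to a particular letter.

The eigenvalues of $W$ may create genuine periodicity in time. The following lemma isolates it.

**Lemma 3.** Let $\|W\|\le1$. There are an integer $d\ge1$ and an orthogonal projection $\Pi$ with the following property. For every positive multiple $m$ of $d$ and every $p\ge1$, there are $k_j\to\infty$ with $k_j\equiv1\pmod p$ and $W^{mk_j}\to\Pi$.

Suppose a word of length $m$ moves the automaton around a cycle of length $p\ge2$. Repeating it $k_j$ times still advances the cycle by one position. We show, one layer at a time, that a limit of the corresponding network maps has a fixed point. This is a contradiction.

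**Proposition 2.** If a stack with all $\|W_\ell\|\le1$ recognizes a regular language $L$, then $L\in\mathsf{AC}^0$. If the stack has one layer, every language it recognizes is regular.

A ReLU neuron can also serve as an unbounded counter. For one layer with a standard readout, this gives no further regular languages.

**Proposition 3.** Consider a one-layer ReLU network with $\|W\|\le1$ whose readout is a feed-forward ReLU network. If it satisfies Definition 2 for a regular language $L$, except possibly for boundedness, then $L\in\mathsf{AC}^0$.

### 4.2 One layer suffices

The usual way to compute in an aperiodic monoid is a cascade of flip-flops, in which later flip-flops inspect earlier ones at every step. This is unsuitable for a single orthogonal layer, where copying a bit while leaving it intact would increase a distance. We use a cascade in which a register is read only when it is overwritten.

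**Definition 3.** A *swap cascade* is an ordered list of finite-valued registers with given initial contents. In each round it receives an input $a$ and visits the registers in order. Register $i$ receives a command, which is a function of $(a,o_1,\dots,o_{i-1})$, and returns $o_i$:

- On *hold*, it keeps its content and returns a blank.
- On *write $v$*, it returns its old content and stores $v$.

The output of the round is a function of $a$ and the returned values.

**Lemma 4.** Let $\mathcal M$ be a finite aperiodic monoid, $\Gamma$ a finite alphabet, and $\nu:\Gamma^*\to\mathcal M$ a morphism. There is a swap cascade with inputs $\Gamma\cup\{\mathrm{idle},\mathrm{flush}\}$ that outputs $\nu(w)$ at each flush. Here $w$ is the word of letters from $\Gamma$ received since the previous flush, or since the start.

A swap can be implemented with planar orthogonal maps and ReLUs, provided later registers are stored at much smaller amplitudes than earlier ones. A round takes several time steps, so the network processes one block of letters while it collects the next.

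**Proposition 4.** Every regular language in $\mathsf{AC}^0$ is recognized by a one-layer orthogonal ReLU network with finitely many reachable states.

### 4.3 The threshold is sharp

Together with the cases of smaller and larger norm, these propositions give a classification.

**Theorem 2.** For $\lambda>0$ and a regular language $L$, the following are equivalent.

1. Some stack with all $\|W_\ell\|\le\lambda$ recognizes $L$.
2. Some one-layer ReLU network recognizes $L$ using $\lambda$ times an orthogonal matrix, finitely many reachable states, and a ReLU readout with one hidden layer.
3. $L$ belongs to the class in the table.

| Scale | Class |
|---|---|
| $\lambda<1$ | definite languages |
| $\lambda=1$ | regular languages in $\mathsf{AC}^0$ |
| $\lambda>1$ | all regular languages |

Moreover, tanh stacks with all $\|W_\ell\|\le1$ recognize only definite languages.

## 5 Is orthogonality the right constraint?

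For contractive targets, orthogonality costs a factor of two in width. For state tracking at all lengths, it imposes a limit that width and depth cannot remove.

Small changes to the architecture do remove that limit. By Theorem 2, any amount of expansion suffices. Dropping monotonicity also helps, since $h_t=|h_{t-1}-x_t|$ computes parity with $W=1$.

Our results concern representation on unbounded horizons. They do not prevent a network from fitting parity up to a fixed length, and they do not show that gradient descent finds our constructions. We leave open whether Proposition 3 extends to deep stacks with unbounded states.

## 6 Related Work

The closest work is Emami et al. [9], who prove exact equivalence with $2n$ states for contractive ReLU networks and show that $2n$ is needed in the worst case. We use their idea of adding inactive neurons. Our lower bound concerns smooth activations, allows approximation with unbounded weights, and holds for every nondegenerate target.

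Vorontsov et al. [20] and Kerg et al. [12] found empirical benefits from relaxing orthogonality. Theorem 2 proves a strict gain in expressivity for every relaxation that permits a scale $\lambda>1$.

The strict form of the inequality in Theorem 1 is a known sufficient condition for the echo state property [5, 23]. The use of complex poles to identify sigmoid networks appears in Fefferman [10]. Lemma 2 applies it to limits of networks.

The negative result for $\lambda<1$ is essentially the truncation lemma of Miller and Hardt [16]. Forgetting in tanh networks of norm one was studied by Mayer [15]. We include both cases for comparison. The regularity assertion in Proposition 2 follows a compactness argument in the style of Casey [6].

Star-free characterizations and obstructions to parity are known for several linear state-space models [11, 13, 18] and for cascades of scalar recurrent neurons with positive weights [14]. Those arguments use linear or scalar recurrences. Ours allows dense nonlinear feedback within each layer.

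The induction in Lemma 4 is the local divisor method [7], which is related to Wilke's argument [21]. Our observation is that it needs only destructive reads. Proposition 2 combines a limit map in the sense of Ellis [8] with the rigidity familiar from strongly nonexpansive maps [4].

## A Proofs from Section 3

### A.1 Saturated neurons complete the matrix

**Proof of Lemma 1.** Let $R$ be the zero-one matrix that repeats coordinate $i$ exactly $M_{ii}$ times, so that $R^\top R=M$. Put $Z=(M-W^\top MW)^{1/2}$. The maps $h\mapsto(Rh,0)$ and $h\mapsto(RWh,Zh)$ have the same Gram matrix. Hence an orthogonal matrix $Q$ of order $\operatorname{tr}M+n$ satisfies
$$Q(Rh,0)=(RWh,Zh)\quad\text{for all }h. \tag{2}$$
Let $Q_{11}$ be its upper left block of order $\operatorname{tr}M$. When $M=I$, we have $Q_{11}=W$.

Let $\omega=\phi(-\infty)$. The approximant has state $(g,z)$, starts at $(Rh_0,\omega\mathbf 1)$, and uses the pre-activation
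$$Q(g,z-\omega\mathbf 1)+\big(R(Ux+b),-\beta\mathbf 1\big).$$
In terms of the errors $e=g-Rh$ and $f=z-\omega\mathbf 1$, this equals
$$\big(R(Wh+Ux+b),\ Zh-\beta\mathbf 1\big)+Q(e,f).$$

Fix $\varepsilon>0$. There is an $\eta>0$ such that
$$\|\phi(v+Q_{11}e)-\phi(v)\|\le\varepsilon-\eta\quad\text{for all $v$ and all }\|e\|\le\varepsilon.$$
This is immediate if $\|Q_{11}\|<1$ or $\phi$ is logistic. For tanh, it follows from compactness of the ball and the bound $|\tanh(a+s)-\tanh a|\le2\tanh(|s|/2)<|s|$ for $s\ne0$.

Suppose $\|e\|\le\varepsilon$ and $\|f\|\le\eta$. The next $e$ has norm at most $(\varepsilon-\eta)+\eta$. The target states are bounded, so for a sufficiently large constant $\beta$ the next $f$ has norm at most $\eta$. By induction, both bounds hold forever. The output $CM^{-1}R^\top g+c$ has error at most $\|C\|\varepsilon$. ∎

### A.2 Every target neuron has a copy

**Proof of Lemma 2.** Since $\tanh z=2\sigma(2z)-1$, it suffices to treat $\sigma(z)=e^z/(1+e^z)$. Move the target terms to the left, so that the whole sum tends to zero on an interval $I$. We may pass to subsequences. We may also flip the sign of any pair $(a,b)$, using $\sigma(-z)=1-\sigma(z)$. We suppress the index $k$.

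*Classes.* For units with $|a|\to\infty$, assume the centers $-b/a$ converge in $[-\infty,\infty]$. Shrink $I$ to a closed interval that avoids their limits, and flip signs so that $ax+b\to-\infty$ uniformly on $I$. These units form two *fast* classes, according as $a\to+\infty$ or $a\to-\infty$.

All other classes are *slow*. Class $0$ contains the constant term and the remaining units with $a\to0$ or $|b|\to\infty$. In the latter case, flip signs so that $b\to-\infty$. Every other unit has a finite limit $(a,b)$, with $a>0$ after a flip. Form one class for each such limit.

The sum over a class $A$ is $f_A=P_A/D_A$, where
$$D_A=\prod_{j\in A}(1+e^{a_jx+b_j}).$$
The numerator $P_A$ is a linear combination of exponentials $e^{\nu x}$, with $\nu$ ranging over subset sums of the $a_j$. Except in class $0$, only nonempty subsets occur.

We claim that every $f_A$ tends to zero uniformly on $I$. This proves the lemma, because distinct target units lie in distinct classes and none can then be alone in its class.

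Suppose the claim fails. Pass to a subsequence and normalize so that $\max_A\sup_I|f_A|=1$, while the total still tends to zero.

*Slow classes.* The function $P_A$ solves $\prod_\nu(\frac d{dx}-\nu)P=0$, with one factor for each subset. The coefficients of this equation converge, and $P_A$ is bounded on $I$. The supremum on $I$ is a norm on solutions of the limiting equation. By continuous dependence on coefficients, the initial data of $P_A$ are therefore bounded, and a subsequence converges to a solution of the limiting equation.

In class $0$, the denominator tends to a positive constant, so the limit $G_0$ of the class sum is entire. In a class of $m$ units with limit $(a,b)$, the numerator tends to $\sum_{l=1}^m p_l(x)e^{lax}$ for polynomials $p_l$. Hence $f_A$ tends to a function
$$G_A(x)=\sum_{l=1}^m q_l(x)\,\sigma(ax+b)^l \tag{3}$$
with polynomial coefficients $q_l$.

*Fast classes.* Here $D_A\to1$ uniformly on $I$. Consider the class with $a\to-\infty$, in which every exponent $\nu$ tends to $-\infty$. Let $S$ be the shift $SP(x)=P(x+\tau)$, with $\tau=|I|/(3\cdot2^{|A|})$. Then
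$$\prod_\nu(S-e^{\nu\tau})P_A=0.$$
All coefficients of this recurrence except the leading one tend to zero. Since $P_A$ is bounded on $I$, it tends to zero uniformly on the right two thirds of $I$. Symmetrically, the other fast class tends to zero on the left two thirds.

*Poles.* On the middle third we obtain $G_0+\sum_AG_A=0$. The identity extends meromorphically to $\mathbb C$. Suppose some function (3) is nonzero, and choose one with the largest $a$. It has a pole at $(\mathrm i\pi p-b)/a$ for all but finitely many odd integers $p$.

Another nonzero class $(a',b')$ can share this pole only if $b'/a'=b/a$ and $pa'/a$ is an integer. Since the classes differ, the first condition forces $a'<a$. The second then holds for at most one prime $p$. Thus every sufficiently large prime gives an uncancelled pole, which is impossible.

All slow classes therefore tend to zero on $I$, and so does the sum of the two fast classes. One fast class tends to zero on the right two thirds and the other on the left two thirds. Consequently both tend to zero on all of $I$, contradicting the normalization. ∎

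The case $N=0$ recovers a fact of Sussmann [19]: the constant function and nonconstant units that are distinct up to sign are linearly independent.

### A.3 Counting copies

**Proof of Proposition 1.** Restrict the input to a generic line through the origin, and apply a generic linear functional to the output. We may then assume that $x_t\in[-1,1]$, the output weights are nonzero scalars, and the input weights $u_i$ are nonzero with distinct absolute values.

Take a sequence of orthogonal approximants of width $N$ whose errors tend to zero. Write their updates as $g\mapsto\phi(Qg+ax+b')$. For a finite input history $\xi$, possibly empty, let $g(\xi)$ and $h(\xi)$ be the states of the approximant and the target. Put
$$\beta(\xi)=Qg(\xi)+b',\qquad \beta^*(\xi)=Wh(\xi)+b.$$

There are countably many rational histories. By a diagonal argument, we may assume that $Q$, $a$, $b'$, and all $g(\xi)$ and $\beta(\xi)$ for such histories converge entrywise in $[-\infty,\infty]$. We may assume the same for $-\beta_j(\xi)/a_j$ whenever $|a_j|\to\infty$. From now on, the symbols denote these limits. The matrix $Q$ is orthogonal.

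Define $R(\xi)\in\{0,\pm1\}^{N\times n}$ by setting $R_{ji}=s\in\{\pm1\}$ when
$$(a_j,\beta_j(\xi))=s\,(u_i,\beta_i^*(\xi)),$$
and $R_{ji}=0$ otherwise. Each row has at most one nonzero entry. Each column has at least one, by Lemma 2 applied to the next output as a function of the next input. Thus $M(\xi)=R(\xi)^\top R(\xi)$ is a multiplicity matrix of trace at most $N$.

Fix $\xi$ and vary the next rational input $x$. If $a_j$ and $\beta_j(\xi)$ are finite, then $g_j(\xi x)=\phi(a_jx+\beta_j(\xi))$. Otherwise $g_j(\xi x)$ is constant on each side of a single point. Choose a subinterval of $[-1,1]$ that avoids these points. It contains an infinite set $X$ of rationals on which $R(\xi x)$ equals a fixed matrix $R'$.

If $R'_{ji}=s\ne0$, then $b'_j$ is finite and
$$(Qg(\xi x))_j+b'_j=s\,(Wh(\xi x)+b)_i\qquad\text{for }x\in X.$$
On $X$, each side is a linear combination of a constant and sigmoid units. These combinations are real analytic and $X$ has an accumulation point, so they agree identically. Compare the coefficients of $\phi(u_lx+\beta^*_l(\xi))$, using linear independence and the fact that $\phi(z)+\phi(-z)$ is constant. This gives
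$$(QR(\xi))_{jl}=sW_{il}=(R'W)_{jl}.$$

Put $M'=R'^\top R'$. We have shown that $QR(\xi)$ agrees with $R'W$ on the $\operatorname{tr}M'$ rows where $R'$ is nonzero. Let $Z$ consist of the other $N-\operatorname{tr}M'$ rows of $QR(\xi)$. Orthogonality of $Q$ gives
$$M(\xi)=W^\top M'W+Z^\top Z.$$
Start from the empty history and repeatedly append an element of the corresponding set $X$. This produces the required sequence. ∎

**Proof of Theorem 1.** Lemma 1 gives both upper bounds. Now suppose the orthogonal width $N$ is finite, and take the matrices of Proposition 1. There are $s<t$ with $M_s=M_t$. For $M=\sum_{r=s}^{t-1}M_r$,
$$W^\top MW=\sum_{r=s}^{t-1}W^\top M_{r+1}W\preceq M.$$
This proves the first part.

For the second, write
$$M_0-W^\top M_1W=(M_0-W^\top W)-W^\top(M_1-I)W.$$
If $\|W\|<1$, the first term on the right is positive definite. The second has rank at most $\operatorname{tr}M_1-n$. Therefore
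$$N-\operatorname{tr}M_1\ge n-(\operatorname{tr}M_1-n),$$
which gives $N\ge2n$. ∎

## B Proofs from Section 4

Throughout, $F_w$ denotes the continuous map on network states induced by the word $w$.

### B.1 The obstruction at norm one

**Proof of Lemma 3.** A matrix with $\|W\|\le1$ has an invariant orthogonal decomposition $E\oplus E^\perp$ such that it is orthogonal on $E$ and has spectral radius less than one on $E^\perp$. Let $\Pi$ project onto $E$.

The eigenvalues on $E$ generate a finitely generated subgroup of the unit circle. Let $d$ be the order of its torsion subgroup. If $d$ divides $m$, the $m$th powers of its elements form a free abelian group. Choose a basis $e^{2\pi\mathrm i\theta_1},\dots,e^{2\pi\mathrm i\theta_r}$ of that group. Then $1,\theta_1,\dots,\theta_r$ are rationally independent.

By Kronecker's theorem, the vectors $(1+pj)\theta$ come arbitrarily close to zero modulo $\mathbb Z^r$ for arbitrarily large $j$. Along a suitable subsequence, $W^{m(1+pj)}$ therefore tends to the identity on $E$. It tends to zero on $E^\perp$. ∎

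**Proof of Proposition 2.** Apply Lemma 3 to $W=\bigoplus_\ell W_\ell$. Suppose $\mathcal M_d$ is not aperiodic. Then a nonempty word $w$ of length divisible by $d$ cyclically permutes distinct automaton states $q_0,\dots,q_{p-1}$, with $p\ge2$. Take $k_j$ from the lemma with $m=|w|$.

Let $K_i$ be the closure of the set of network states reached by words leading to $q_i$. These sets are nonempty and compact, and $F_w(K_i)\subseteq K_{i+1}$, with indices modulo $p$. They are also disjoint. Indeed, a suffix $z$ that distinguishes two automaton states gives $\rho\circ F_z\ge1$ on one set and $\rho\circ F_z\le-1$ on the other.

Fix a nonprincipal ultrafilter on the indices $j$. On $K=\bigcup_iK_i$, define
$$T(h)=\lim_j F_w^{k_j}(h)$$
along this ultrafilter. Since $k_j\equiv1\pmod p$, we have $T(K_i)\subseteq K_{i+1}$. Hence $T$ has no fixed point. Note also that the first $\ell$ layers of $T(h)$ depend only on the first $\ell$ layers of $h$.

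*Claim.* If $h,h'\in K$ agree below layer $\ell$, then
$$\|T(h)^\ell-T(h')^\ell\|\le\|h^\ell-h'^\ell\|,$$
and equality implies $T(h)^\ell-T(h')^\ell=h^\ell-h'^\ell$.

To prove this, run both states on $www\cdots$, and let $\delta_t$ be their difference in layer $\ell$. That layer receives the same input in both runs, so (1) gives
$$\|\delta_t\|^2+\|\delta_t-W_\ell\delta_{t-1}\|^2\le\|\delta_{t-1}\|^2. \tag{4}$$
The inequality in the claim follows. In the case of equality, $\|\delta_t\|$ is constant, so $\delta_t=W_\ell^t\delta_0$. The limiting difference is then $\Pi_\ell\delta_0$, where $\Pi_\ell$ is the corresponding diagonal block of $\Pi$. An orthogonal projection fixes every vector whose norm it preserves. This proves the claim.

We now construct a fixed point by induction on the layers. Suppose $h\in K$ and $T(h)$ agree below layer $\ell$, which is vacuous for $\ell=1$. Let
$$S=\{h'^\ell:\ h'\in K\text{ agrees with }h\text{ below layer }\ell\}.$$
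This set is nonempty and compact, and $T$ induces a 1-Lipschitz map $\tau:S\to S$.

Choose $a\in S$ minimizing $\|\tau(a)-a\|$. Every iterate of $a$ is also a minimizer. The equality case of the claim gives
$$\tau^{i+1}(a)-\tau^i(a)=\tau(a)-a\quad\text{for all }i.$$
Since $S$ is bounded, $\tau(a)=a$. Thus some point of $K$ is fixed through layer $\ell$. After the last layer we have a fixed point of $T$, a contradiction. So $\mathcal M_d$ is aperiodic.

For the final assertion, consider one layer and any language it recognizes. The readout is uniformly continuous on the closure of the reachable set, and each $F_z$ is 1-Lipschitz. Hence there is an $\eta>0$ such that two words reaching states within distance $\eta$ cannot be distinguished by any suffix. A bounded set contains no infinite $\eta$-separated subset, so the language is regular by the Myhill–Nerode theorem. ∎

**Proof of Proposition 3.** Suppose $L\notin\mathsf{AC}^0$, and choose $w$, $q_i$ and $k_j$ as above. Let $z$ distinguish $q_0$ from $q_1$. The function $G=\rho\circ F_z$ is continuous and affine on each of finitely many polyhedra. It is therefore Lipschitz, and its number of sign changes along a line has a bound independent of the line.

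Let $h$ be reached by a word leading to $q_0$. Put $s_k=F_w^k(h)$, $\Delta_k=s_{k+1}-s_k$ and $A=W^{|w|}$. Summing (4) for the runs from $h$ and $F_w(h)$ shows that $\Delta_k$ is bounded and $\Delta_{k+1}-A\Delta_k\to0$. In particular, the component of $\Delta_k$ in $E^\perp$ tends to zero.

Along a subsequence, $\Delta_k\to\Delta\in E$. Since $A$ is orthogonal on $E$, we can write $\Delta=v+(A-I)e$ with $Av=v$ and $e\in E$. For each fixed $j$, along this subsequence,
$$s_{k+j}-s_k\longrightarrow\sum_{i<j}A^i\Delta=jv+(A^j-I)e.$$

Fix an integer $J$ and $\eta>0$. Lemma 3 gives $j\equiv1\pmod p$ with $\|(A^j-I)e\|\le\eta/J$. Then $\|(A^{ij}-I)e\|\le\eta$ for all $0\le i\le J$. For a suitable $k$, each $s_{k+ij}$ is therefore within $2\eta$ of $s_k+ijv$.

For small $\eta$, the margin implies that $G$ has the same sign at these two points. The automaton state at $s_{k+ij}$ is $q_{k+i}$. So $G$ changes sign at least $\lfloor J/p\rfloor$ times along a line. Since $J$ is arbitrary, this is a contradiction. ∎

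### B.2 Aperiodic monoids need only destructive reads

**Proof of Lemma 4.** We use lexicographic induction on $(|\mathcal M|,|\Gamma|)$. If every letter maps to $1$, no registers are needed. Otherwise choose a letter $c$ with $z=\nu(c)\ne1$.

The *local divisor* [7] is the monoid $\mathcal M'=z\mathcal M\cap\mathcal Mz$, with product $(xz)\circ(zy)=xzy$ and identity $z$. The $k$th power of $xz$ in $\mathcal M'$ is $x^kz$, so $\mathcal M'$ is aperiodic. It is also smaller than $\mathcal M$. Indeed, if it contained $1$, then $z$ would be invertible, and $z^k=z^{k+1}$ would force $z=1$.

Concatenate the following components, in this order:

1. A cascade $A$ for the restriction of $\nu$ to $\Gamma\setminus\{c\}$.
2. A one-bit flag, initially $0$.
3. A register $P$ with values in $\mathcal M$, initially $1$.
4. A cascade $B$ for the alphabet $\mathcal M$ and the morphism into $\mathcal M'$ given by $m\mapsto zmz$.

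Both cascades exist by induction. Each component idles or holds, except as follows.

- On a letter other than $c$, pass the letter to $A$.
- On $c$, flush $A$ to obtain $m$, and write $1$ to the flag. If the old flag was $0$, write $m$ to $P$. Otherwise pass $m$ to $B$.
- On a flush, flush $A$ to obtain $m$, and write $0$ to the flag. Write $1$ to $P$ to obtain its old content $m_0$, and flush $B$ to obtain $m_1$. Output $m$ if the old flag was $0$, and $m_0m_1m$ otherwise.

Every command depends only on the input and on values returned earlier in the round.

The output is correct if $w$ contains no $c$. Otherwise write $w=w_0cw_1c\cdots cw_k$, where no $w_i$ contains $c$. Then $m_0=\nu(w_0)$ and $m=\nu(w_k)$. Moreover,
$$m_1=(z\nu(w_1)z)\circ\cdots\circ(z\nu(w_{k-1})z)=\nu(cw_1c\cdots w_{k-1}c),$$
with $m_1=z$ when $k=1$. Hence $m_0m_1m=\nu(w)$. ∎

The register contents determine the result of a flush. They therefore determine $\nu(w)$ even if no flush is ever performed.

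### B.3 Implementing a swap cascade

We use three facts about ReLU networks.

**Orthogonal completion.** A network with bounded states and $\|W\|\le\lambda$ is simulated exactly by one whose matrix is $\lambda$ times an orthogonal matrix. Apply (2) to $W/\lambda$ with $M=I$, and give the new neurons a bias so negative that they remain zero. This is the construction of [9].

**Lookup tables.** Let $f$ map a finite set of vectors to nonnegative vectors. A ReLU network with one hidden layer interpolates $f$. By positive homogeneity, for all small $\varepsilon>0$, two ReLU steps with matrices of norm at most one compute $\varepsilon f$.

**Periodic weights.** Let $\lambda\ge1$, and consider a network
$$h_t=\operatorname{ReLU}\big(W_{t\bmod D}\,h_{t-1}+u_{t\bmod D}(x_t)\big),\qquad\|W_j\|\le\lambda.$$
Suppose it has finitely many reachable states, and $(h_t,t\bmod D)$ determines whether $x_1\cdots x_t\in L$. Then statement 2 of Theorem 2 holds.

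To see this, use $D$ groups of neurons, indexed modulo $D$, with the time-invariant update
$$g_t^{(j)}=\operatorname{ReLU}\big(W_jg_{t-1}^{(j-1)}+u_j(x_t)\big).$$
For $0\le j<D$, initialize group $j$ at a state reachable at time $j$. Then group $j$ always holds a state reachable at some time congruent to $j$, and group $t\bmod D$ holds $h_t$.

Add a separate one-hot clock, updated by a cyclic permutation. The combined matrix has norm at most $\lambda$, and the combined state ranges over a finite set and determines membership. Apply orthogonal completion and interpolate the readout on this finite set.

**Proof of Proposition 4.** Choose $d$ with $\mathcal M_d$ aperiodic. Apply Lemma 4 with $\Gamma=\mathcal M_d$, each letter mapping to itself. After encoding values in binary, we may assume that the cascade has $r$ one-bit registers. Choose a multiple $D$ of $d$ with $D\ge10r+1$.

We build a network of period $D$ consisting of a buffer, a workspace and $r$ register neurons. Register $i$ stores its bit $s$ as $\varepsilon_is$, where $\varepsilon_i>0$ is chosen below. All values are nonnegative, so neurons not involved in a step can be carried forward by the identity.

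*The buffer.* At step $j$ of each period, the input writes the one-hot code of $\mu(x_t)$ into slot $j$. At the first step, the old buffer is also moved into the workspace, overwriting it. The matrix of this move is a partial permutation. Initially every slot encodes the identity.

The workspace now determines the product $a\in\mathcal M_d$ of the previous block. During the rest of the period, we run one round of the cascade on input $a$.

*A gate.* For $s\in[0,1]$ and $k\in\{0,1,2\}$, apply two steps to the pair $\varepsilon(s,k)$. The first computes
$$p=\operatorname{ReLU}\Big(\frac{\varepsilon+\varepsilon s-\varepsilon k}{\sqrt2}\Big),\qquad q=\operatorname{ReLU}\Big(\frac{\varepsilon-\varepsilon s-\varepsilon k}{\sqrt2}\Big).$$
The second computes $(p-q,\ p+q)/\sqrt2$, which is nonnegative. Both matrices are orthogonal, and the result is
$$\varepsilon(s,1)\ \text{ if }k=0,\qquad \varepsilon(s/2,s/2)\ \text{ if }k=1,\qquad (0,0)\ \text{ if }k=2.$$
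The complement $\varepsilon s\mapsto\varepsilon(1-s)$ takes one step and also has norm one.

*A swap.* Apply the following operations to a register holding a bit $s$: a gate with control $k_1$, a gate with control $k_2$, a complement, a gate with control $k_3$, and a complement. Each control occupies its own workspace neuron. In units of $\varepsilon$, the results are as follows.

| Command | $(k_1,k_2,k_3)$ | Final register | Final first control |
|---|---|---|---|
| hold | $(0,0,0)$ | $s$ | $1$ |
| write $0$ | $(1,2,0)$ | $0$ | $s/2$ |
| write $1$ | $(1,0,2)$ | $1$ | $s/2$ |

The last column encodes the returned value, with $1$ representing a blank. The swap takes eight steps.

*A round.* Suppose that, before register $i$ is visited, the workspace holds a vector $y$ that determines $(a,o_1,\dots,o_{i-1})$. Suppose also that $y$ ranges over a finite set that does not depend on $\varepsilon_i,\dots,\varepsilon_r$. Both statements hold for $i=1$.

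Choose $\varepsilon_i$ small enough for a lookup table to replace $y$ by $\varepsilon_i(y,k_1,k_2,k_3)$, where the controls encode the command for register $i$. Then perform the swap. After these ten steps, both statements hold for $i+1$. The whole round thus fits in one period.

Every step has norm at most one, and only finitely many states occur. At any time, the state and phase determine the register contents at the end of the current round. These determine the product of all blocks before the one in the buffer. Together with the buffer, they determine $\mu(x_1\cdots x_t)$. The fact about periodic weights completes the proof. ∎

### B.4 Proof of Theorem 2

Statement 2 clearly implies statement 1. For $\lambda=1$, the other implications follow from Proposition 2 and the construction in Proposition 4.

**The case $\lambda>1$.** It suffices to construct a network for an arbitrary regular language. Use the same buffer with period $D=2^m-1$, together with a one-hot code for the product of all earlier blocks, initially the identity. In each period we must multiply $2^m$ elements of a fixed finite monoid.

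Multiply them along a balanced binary tree. Each level applies identical lookup tables to disjoint groups of neurons. It takes two steps of norm at most one and multiplies the amplitude of the codes by a constant $\theta\in(0,1]$. By homogeneity, $\theta$ is independent of the level and of $m$.

The result has amplitude $\theta^m$, and $D-1-2m$ steps remain. For large $m$,
$$\lambda^{D-1-2m}\,\theta^m\ge1.$$
Multiplying by a suitable factor in $[1,\lambda]$ at each remaining step therefore restores the amplitude to exactly one. The fact about periodic weights now applies.

**The case $\lambda<1$, and tanh.** A shift register with gain $\lambda$, initially zero, stores one-hot codes of the last $k$ letters. With orthogonal completion and an interpolating readout, it recognizes any definite language for a suitable $k$.

Conversely, suppose a stack with all $\|W_\ell\|\le1$ recognizes a language that is not definite. For every $k$, two runs read the same final $k$ letters and end with outputs of opposite signs. By compactness, there are two distinct bounded runs, indexed by $t\le0$, on the same left-infinite input.

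Consider the lowest layer in which they ever differ. Their distance in this layer is bounded and nonincreasing in $t$, so it tends to some $r>0$ as $t\to-\infty$. Passing to a further limit gives a single update that takes two states at distance $r$ to two states at distance $r$, under the same input.

This is impossible if $\|W_\ell\|<1$. It is also impossible for tanh, which strictly decreases every nonzero distance. ∎
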